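\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\comp}{comp}
\newcommand{\Nb}{\mathrm{Nb}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}

\title{How Much of a Jigsaw Puzzle Can Be Solved?\\
Sharp Limits for Independent Seams of Unequal Quality}
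\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study square jigsaw puzzles with $n$ shuffled and rotated patches in which some seams are more informative than others. The seams are independent and have a common known law. The strength of a seam is its log-likelihood ratio divided by $\log n$, and we assume that strengths have a limit law $\nu$. We show that the solvable part of the puzzle is described by the clusters of the random-bond Potts model with infinitely many states and couplings drawn from $\nu$. Suppose that $\nu$ avoids a nowhere dense critical set and produces no ties. Then the best possible fraction of recovered neighbors is the probability that two neighbors share a cluster. The best possible fraction of patches whose locations and rotations are recovered, up to a global rigid motion, is the probability that a cluster is infinite. A polynomial-time algorithm attains both values to any fixed precision. When $\nu$ is symmetric and its support is an interval, we prove that the threshold for placing a positive fraction of the patches is at mean strength $1/2$.
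\end{abstract}

\noindent{\bf AMS subject classifications.} 68U10, 60K35, 62B10, 90C27

\section{Introduction}

A square jigsaw puzzle is an image cut into $n$ equal squares, which are then shuffled and turned. Automatic solvers score every pair of sides and look for an arrangement in which well-scoring sides meet \cite{cho,gallagher}. Huroyan, Lerman and Wu \cite{hlw} call a metric on sides \emph{perfect} if a single threshold separates the true pairs from the false ones. They identify the search for a nearly perfect metric as the main difficulty of the problem. A seam through foliage may identify its two patches by itself, whereas a seam in the sky, or along a damaged side, says nothing. Solvers compensate by trusting matches that close short loops \cite{son,hlw}, and they are judged by the fraction of the puzzle that they get right.

We ask how large this fraction can be when seams vary in quality, and we answer the question for independent seams. The following heuristic, which is not used in the proofs, suggests the answer. Write the likelihood ratio of a seam $e$ as $n^{a_e}$. An assembly that keeps a set $F$ of true seams consists of $\comp(F)$ rigid fragments, where $\comp$ counts connected components. Each fragment has roughly $n$ possible positions. The total likelihood of such assemblies should therefore be about
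\begin{equation}\label{eq:fk}
n^{\comp(F)}\prod_{e\in F}n^{a_e}.
\end{equation}
This is the random-cluster weight of a Potts model with $n$ states and random couplings. As $n\to\infty$, it concentrates on the sets $F$ that maximize $\comp(F)+\sum_{e\in F}a_e$. Their components are the fragments that a solver should be able to find.

\subsection{Previous Work}

The guarantee in \cite{hlw} is a perturbation bound for the graph connection Laplacian. It concerns rotations, and it assumes that the correct edges connect all patches and that wrong edges have very small weights. That paper explains why the first assumption fails for images with uniform regions. It studies constant rates of side corruption numerically, and it leaves open the analysis of richer perturbations and the use of an assignment formulation for locations.

Mossel and Ross \cite{mr} introduced random puzzles in which the two sides of each seam carry the same color, chosen uniformly from $q$ colors. Unique assembly of an $N\times N$ puzzle sets in at $q=N^{1+o(1)}$ \cite{bfm,nps}, and in fact at $q=\Theta(N)$ \cite{martinsson,bbn}. The idea of searching over bounded windows of patches appears in \cite{bfm,nps}. Thresholds for exact and almost exact recovery of sparse graphs hidden among independent weights are given in \cite{dwxy,houliu}. Our subject is the regime where a proper fraction of the puzzle is recoverable, and our results do not imply these finer statements about exact recovery. The closest result in spirit is that of Lee et al.~\cite{lprz}, who describe the recoverable part of a sufficiently dense planted subgraph through a decomposition into densest layers.

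The optimization problem behind \eqref{eq:fk} is Cunningham's optimal attack problem \cite{cunningham}. Its identification with the Potts model with infinitely many states is due to \cite{jri,aips}. In the physics literature, the critical point of the planar random-bond Potts model is located by self-duality \cite{kd,jri}. For constant couplings and finitely many states this was proved in \cite{bdc}. We are not aware of an earlier proof for the disordered infinite-state model that arises here.

\subsection{Our Contribution}

Throughout, the seams are independent and identically distributed, their likelihood ratio is known, and their strengths have a limit law $\nu$. We prove three results.

First, we bound the optimal accuracy between the free and the wired states of the limiting Potts model. The lower bound is attained in polynomial time, and for locations it requires $\nu$ to be supercritical. The upper bound holds for every solver and every $\nu$. Its proof adapts the area theorem of coding theory \cite{mmu}.

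Second, we show that the two bounds coincide when $\nu$ is not critical and produces no ties. This determines the optimal accuracy and shows that efficient solvers lose nothing.

Third, we compute thresholds. For symmetric laws whose support is an interval, the threshold is mean strength $1/2$, whatever the spread of the strengths. For the side corruption of \cite{hlw}, applied to seams of strength at least $1$, the critical corruption rate is $1-1/\sqrt2$.

\subsection{Structure of This Paper}

The model and the theorems are stated in \S\ref{sec:form}; \S\ref{sec:alg} presents and justifies the algorithm; \S\ref{sec:conv} proves the upper bound; \S\ref{sec:sharp} shows that the bounds meet; \S\ref{sec:exact} computes thresholds; and \S\ref{sec:concl} discusses what remains open.

\section{Mathematical Formulation and Notation}\label{sec:form}

We describe the puzzle in \S\ref{sec:setting}, the limiting clusters in \S\ref{sec:strong} and the results in \S\ref{sec:results}.

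\subsection{Setting and Notation}\label{sec:setting}

Let $n=N^2$ and $V=\{1,\dots,N\}^2$. The set $E$ of nearest-neighbor edges of $V$ is the set of \emph{seams}. A patch with four sides sits at each vertex. The solver receives the patches in uniformly random order, each turned by an independent uniform multiple of $90^\circ$. Thus the true assembly $\Sigma$ is uniform among $n!\,4^n$ possibilities. A pair of sides is \emph{true} if they meet along a seam, and \emph{false} otherwise. A \emph{matching} is a set of disjoint pairs of sides. Distances are in the $\ell^\infty$ norm, $\Lambda_R=[-R,R]^2\cap\ZZ^2$, and ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

The data $Y$ follow one of two models.
\begin{itemize}
\item \emph{Pixel model.} Every side carries a signal. The two signals along a seam have an exchangeable joint law $P_n$ with marginal $Q_n$, and outer sides have law $Q_n$. Different seams and outer sides are independent. The \emph{score} of a pair of sides is $\ell=dP_n/d(Q_n\otimes Q_n)$, evaluated at their signals.
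\item \emph{Graph model.} Every pair of sides carries an independent observation, with law $P_n$ if the pair is true and $Q_n$ otherwise. Its score is $\ell=dP_n/dQ_n$.
\end{itemize}
We assume that these densities exist and that the solver is given the scores. Let $\QQ$ be the law under which all signals, or all observations, are independent with law $Q_n$. For a matching $M$, let $\ell_M$ be the product of its scores. In both models $\EE_\QQ\ell_M=1$. Given $\Sigma$, each false score has mean $1$, and the data of any set of patches have density $\ell_M$ with respect to $\QQ$, where $M$ consists of the true pairs inside the set.

The \emph{strength} of a seam $e$ is $\log_n\ell_e$. Our standing assumption is that it converges in distribution to a law $\nu$, which is the information spectrum of a seam in the sense of \cite{vh}. Since $\PP(\ell_e\le n^{-\eta})\le n^{-\eta}$, the law $\nu$ lives on $[0,\infty]$. Using the quantile coupling seam by seam, we equip the edges of $\ZZ^2$ with independent weights $a_e\sim\nu$ so that $\log_n\ell_e\to a_e$ in probability.

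Here are four examples.
\begin{enumerate}
\item The puzzle of \cite{mr} with $q=n^{\beta+o(1)}$ colors has $\nu=\delta_\beta$.
\item Suppose that a list of candidate matches contains each true pair with probability $p$ and each false pair with probability $n^{-\beta}$. Then $\nu=(1-p)\delta_0+p\delta_\beta$.
\item Suppose that a seam consists of $\lfloor c\log n\rfloor$ independent pairs of standard Gaussians with correlation $\varrho$, where $\varrho$ is drawn for each seam from a finite subset of $(-1,1)$. Then $\nu$ is the law of $-\frac c2\log(1-\varrho^2)$.
\item In the pixel model, overwrite each side by independent noise with probability $\rho$, as in the experiments of \cite{hlw}. The score of an intact seam stays between $n^{-o(1)}\ell$ and $\ell+1$, and that of any other seam becomes $n^{o(1)}$, with high probability by Markov's inequality. So $\nu$ becomes $(1-p)\delta_0+p\nu$ with $p=(1-\rho)^2$.
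\end{enumerate}

A solver has two outputs, which we score separately, following \cite{cho,gallagher,hlw}. The first is a matching. Its \emph{neighbor accuracy} $\Nb$ is the fraction of the true pairs that it contains. The second assigns to the patches rotations and distinct locations in $\ZZ^2$. Its \emph{direct accuracy} $\Dir$ is the fraction of patches with correct location and rotation, maximized over global translations and quarter turns. A complete assembly provides both outputs, so our upper bounds apply to it. We do not require the solver to pack its fragments into the frame.

\subsection{Strong Sets and Clusters}\label{sec:strong}

Consider a multigraph with edge weights in $[0,\infty]$ and a partition $\cP$ of a finite vertex set $S$. Let $a(\cP)$ be the total weight of the edges that join different parts, and set
\[
\val(\cP)=|\cP|-1-a(\cP),\qquad \df(S)=\max_{\cP}\val(\cP).
\]
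The partition with one part has value $0$, so the \emph{deficit} $\df(S)$ is nonnegative.

\begin{definition}
The set $S$ is \emph{weakly strong} if $\df(S)=0$. It is \emph{strong} if $\val(\cP)<0$ whenever $|\cP|\ge2$. Its \emph{margin} is the minimum of $-\val(\cP)$ over such partitions.
\end{definition}

Two neighbors form a strong set when their seam has weight above $1$. A 4-loop with equal weights is strong when they exceed $3/4$. Strong sets thus generalize the reliable matches and loops used in practice.

\begin{lemma}\label{lem:basic}
In a finite weighted multigraph the following hold.
\begin{enumerate}
\item[(i)] Weakly strong sets are connected by edges of positive weight. A partition that maximizes $\val$ cuts no edge of weight above $1$.
\item[(ii)] The union of two intersecting strong sets is strong, and likewise for weakly strong sets.
\item[(iii)] If vertices are identified, the image $S'$ of $S$ satisfies $\df(S')\le\df(S)$.
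\item[(iv)] The total weight of the edges between $j$ distinct maximal strong sets is at most $j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A partition into two parts with zero cut has value $1$. Merging two parts joined by an edge of weight above $1$ raises a finite value.

(ii) Let $\cP$ partition $S\cup S'$, with $j$ parts meeting $S$. The cut edges inside $S$ weigh at least $j-1$. Merge these $j$ parts and restrict to $S'$. The resulting $|\cP|-j+1$ parts cut weight at least $|\cP|-j$, on edges not inside $S$. For strong sets and $|\cP|\ge2$, one of the two bounds is strict.

(iii) A partition of $S'$ pulls back to a partition of $S$ with as many parts and no larger cut.

(iv) Among the maximizers of $\val$ on the union of the sets, take one with the most parts. Its parts are strong, as otherwise it could be refined without loss. It splits no strong set, as otherwise merging the parts that meet this set would raise its value. Its parts are therefore the given sets, and its value is nonnegative.
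\end{proof}

On $\ZZ^2$ with independent weights of law $\nu$, lying in a common finite strong set is an equivalence relation. We call its classes \emph{clusters} and define
\[
\psi(\nu)=\PP(0\text{ and }(1,0)\text{ are in the same cluster}),\qquad
\theta(\nu)=\PP(\text{the cluster of }0\text{ is infinite}).
\]
The \emph{wired box} of radius $R$ is obtained by identifying all vertices outside $\Lambda_R$ to one vertex $\partial$. Two of its vertices are \emph{joined} if they lie in a common weakly strong set. We define
\[
\bar\psi(\nu)=\lim_{R\to\infty}\PP(0\text{ is joined to }(1,0)),\qquad
\bar\theta(\nu)=\lim_{R\to\infty}\PP(0\text{ is joined to }\partial).
\]
By Lemma~\ref{lem:basic}(iii), both events decrease with $R$, and $\psi\le\bar\psi$, $\theta\le\bar\theta$.

We give the laws on $[0,\infty]$ the weak topology. A law is \emph{supercritical} if $\theta>0$ in a neighborhood of it, \emph{subcritical} if $\theta=0$ in a neighborhood of it, and \emph{critical} otherwise. It is \emph{tie-free} if no nonempty finite sum of its atoms in $(0,1]$, with repetitions allowed, is an integer. Every law without atoms in $(0,1]$ is tie-free.

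\subsection{Main Results}\label{sec:results}

The first theorem bounds the optimal accuracy on both sides.

\begin{theorem}\label{thm:main}
Assume the pixel model or the graph model with limit law $\nu$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] With parameters depending only on $\nu$ and $\eps$, Algorithm~\ref{alg} runs in polynomial time. With high probability its matching has $o(n)$ false pairs and $\Nb\ge\psi(\nu)-\eps$. If $\nu$ is supercritical, then also $\Dir\ge\theta(\nu)-\eps$ with high probability.
\item[(b)] Every solver satisfies $\Nb\le\bar\psi(\nu)+\eps$ and $\Dir\le\bar\theta(\nu)+\eps$ with high probability.
\end{enumerate}
\end{theorem}

The second theorem shows that the bounds meet.

\begin{theorem}\label{thm:sharp}
The critical laws form a closed nowhere dense set. If $\nu$ is subcritical, then $\bar\theta(\nu)=0$. If $\nu$ is tie-free and not critical, then $\bar\psi(\nu)=\psi(\nu)$ and $\bar\theta(\nu)=\theta(\nu)$.
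\end{theorem}

In particular, with or without ties, a positive fraction of the patches can be placed in polynomial time when $\nu$ is supercritical, and by no solver when $\nu$ is subcritical. The third theorem locates the transition.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Suppose that $\nu$ is symmetric about $\mu<\infty$ and that its support is an interval, possibly a point. If $\mu>1/2$, then $\nu$ is supercritical. If $\mu<1/2$, then $\bar\theta(\nu)=0$.
\item[(b)] Let $\nu=(1-p)\delta_0+p\nu_1$ with $\nu_1([1,\infty])=1$. If $p>1/2$, then $\nu$ is supercritical. If $p\le1/2$, then $\bar\theta(\nu)=0$.
\item[(c)] Let $\nu_{p,\beta}=(1-p)\delta_0+p\delta_\beta$. If $\bar\theta(\nu_{p,\beta})>0$, then $\nu_{p',\beta'}$ is supercritical whenever $p'>p$ and $\beta'>\beta$.
\end{enumerate}
\end{theorem}

Part (b) and the fourth example give the critical corruption rate $1-1/\sqrt2\approx0.293$. Part (b) also shows that the mean strength does not decide the matter in general, since it can be arbitrarily large while $\bar\theta=0$. Part (c) says that, for lists of candidate matches, one monotone curve in the $(p,\beta)$ plane separates efficient placement from impossibility.

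\section{A Framework for Recovering Neighbors, Rotations and Locations}\label{sec:alg}

We describe the algorithm in \S\ref{sec:algdesc} and prove Theorem~\ref{thm:main}(a) in \S\ref{sec:just}.

\subsection{Testing Small Arrangements}\label{sec:algdesc}

A \emph{proposal} puts distinct patches, with chosen rotations, on the points of a finite set $S\subset\ZZ^2$, considered up to translation. Let $M_0$ be its matching of facing sides. The proposal is \emph{correct} if it agrees with $\Sigma$ up to a rigid motion. For use in \S\ref{sec:conv}, a proposal may also carry a set $J$ of pairs of its patches whose true distance is at most a constant $D$. In the algorithm, $J=\emptyset$.

We compare a proposal with every other explanation of the data of the same patches. Let $M$ be any matching of their sides, whether or not it can be realized in the plane. View matchings and $J$ as graphs on these patches. Let $\cP(M)$ be the partition into components of $(M\cap M_0)\cup J$, and set
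\begin{equation}\label{eq:ratio}
r(M)=n^{\comp(M\cup J)-1}\,\ell_M/\ell_{M_0},
\end{equation}
with $r(M)=\infty$ if $\ell_{M_0}=0$. Algorithm~\ref{alg} accepts the proposals that beat all explanations that take them apart. A few accepted proposals may be wrong, and one wrong link could displace half of the puzzle. The global layout therefore relies on a stricter test.

\begin{algorithm}[ht]
\caption{Assembly from small arrangements}\label{alg}
{\bf Input:} the scores, and parameters $k$, $m$ and $\eta\in(0,1)$.
\begin{enumerate}
\item Enumerate the proposals with $S$ connected and $|S|\le k$. \emph{Accept} a proposal if $r(M)\le n^{-\eta}$ for every $M$ with $|\cP(M)|\ge2$.
\item Collect the facing pairs of all accepted proposals, and discard those that share a side with another such pair.
\item A \emph{chart} is an accepted proposal with more than $4m$ marked patches such that, whenever $r(M)>n^{-2}$, one part of $\cP(M)$ contains all but at most $m$ marked patches. Enumerate the charts.
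\item Link two charts if they share more than $4m$ marked patches. Align them by the rigid motion that matches the largest number of these patches.
\item For each connected component of charts, bring the charts into one frame along a spanning tree. Place each marked patch by any chart that marks it. Then place every other patch that shares an accepted proposal with a marked patch, using that proposal.
\item Keep the component that places the most patches. Move colliding and unplaced patches to arbitrary free locations.
\end{enumerate}
{\bf Return:} the matching of step 2 and the placement of step 6.
\end{algorithm}

There are $O(n^k)$ proposals and charts, so the running time is $n^{O(k)}$.

\subsection{Theoretical Justification of the Algorithm}\label{sec:just}

Two lemmas describe the ratio \eqref{eq:ratio}. The first uses a change of measure, so dependence among false scores plays no role.

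\begin{lemma}\label{lem:count}
Fix $S$ and $D$. For a proposal on $S$, let $M^*$ be the set of true pairs among its sides. For every real $g$, the expected number of proposals with $r(M^*)\le n^g$ is at most $Cn^{1+g}$, where $C$ depends only on $|S|$ and $D$.
\end{lemma}

\begin{proof}
Condition on $\Sigma$, and index the sides of a proposal by their positions in $S$. There are boundedly many choices of $J$ and $M^*$, so fix them. One patch of a component of $M^*\cup J$ determines the others up to boundedly many choices. There are thus at most $C'n^{\comp(M^*\cup J)}$ such proposals. For each of them,
\[
\PP\big(r(M^*)\le n^g\big)=\EE_\QQ\big[\ell_{M^*}\mathbf 1\{r(M^*)\le n^g\}\big]
\le n^{1+g-\comp(M^*\cup J)}\,\EE_\QQ\ell_{M_0},
\]
and $\EE_\QQ\ell_{M_0}=1$.
\end{proof}

\begin{lemma}\label{lem:typical}
Fix $k$ and $\eta\in(0,1)$. Call $S\subset V$ \emph{typical} if the true arrangement on $S$ satisfies
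\begin{equation}\label{eq:typical}
\log_n r(M)\le\max\{\val(\cP(M)),-3\}+\eta
\end{equation}
for all $M$ and $J$. A set with $|S|\le k$ is typical with probability $1-o(1)$, uniformly in $S$.
\end{lemma}

\begin{proof}
By Markov's inequality and the coupling, with probability $1-o(1)$ every false pair in $S$ has score at most $n^{\eta/4k}$, and every seam in $S$ has $\log_n\ell_e\ge\min\{a_e,k+3\}-\eta/4k$. Each of $M$ and $M_0$ has at most $2k$ pairs. The pairs of $M\setminus M_0$ are false, $M_0\setminus M$ contains every seam cut by $\cP(M)$, and $\comp(M\cup J)\le|\cP(M)|$. Hence
\[
\log_n r(M)\le|\cP(M)|-1-\sum_{e\text{ cut}}\min\{a_e,k+3\}+\eta,
\]
which implies \eqref{eq:typical}.
\end{proof}

We also need a geometric notion. An \emph{$L$-ring} around $x$ is a strong subset of $x+\Lambda_{4L}$ that contains a lattice circuit lying in $x+(\Lambda_{3L/2}\setminus\Lambda_L)$ and surrounding $x+\Lambda_L$. If $v$ and $v'$ are nearest neighbors, rings around $Lv$ and $Lv'$ intersect, because the two circuits have overlapping interiors and neither encloses the other. We say that independent weights \emph{have rings} if
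\[
\limsup_{L\to\infty}\PP(\text{there is an $L$-ring around }0)=1 .
\]
Proposition~\ref{prop:rings} below, whose proof does not involve puzzles, shows that for supercritical $\nu$ the weights $a_e/(1+\delta)$ have rings for some $\delta\in(0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The proof has three steps.

\step{I} We bound the errors. If a proposal is incorrect, then $M^*\cap M_0$ is disconnected, so acceptance implies $r(M^*)\le n^{-\eta}$. By Lemma~\ref{lem:count}, with high probability only $o(n)$ accepted proposals are incorrect.

By the same lemma with $g=-2$, with high probability every enumerated proposal has $r(M^*)>n^{-2}$. Then every chart has a rigid motion under which all but $m$ of its marked patches are correct. This motion is unique, since more than $4m$ patches are marked. If two charts are linked, a strict majority of their common marked patches are correct in both. All alignments in step 4 are therefore exact. A patch can be misplaced in step 5 only if its true distance from some patch of an incorrect accepted proposal is at most $k$. So every component misplaces $o(n)$ patches, and collisions cost a further $o(n)$.

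\step{II} We bound $\Nb$. The probability that the ends of an edge lie in a strong set of size at most $k$ and margin at least $2\eta$ increases to $\psi(\nu)$ as $k\to\infty$ and $\eta\to0$. Choose $k$ and $\eta$ so that it exceeds $\psi(\nu)-\eps/2$. These events have finite range of dependence, so they obey the law of large numbers. With high probability only $o(n)$ connected sets of size at most $k$ are atypical. By \eqref{eq:typical}, the true arrangement on a typical strong set of margin at least $2\eta$ is accepted. By Step I, step 2 collects $o(n)$ false pairs and discards $o(n)$ true ones. This proves the claims about the matching, also for any larger $k$ and smaller $\eta$.

\step{III} We bound $\Dir$ for supercritical $\nu$. Take $\delta$ as above, and set
\[
m_1=\lceil486/\delta\rceil,\qquad m=m_1^2,\qquad K=4m_1 .
\]
Call $v\in\ZZ^2$ \emph{good} if the weights $a_e/(1+\delta)$ admit an $L$-ring around $Lv$. Choose such a ring $S_v$ by a fixed local rule, together with a vertex $z_v=Lv+(j,0)$ of its circuit, where $L<j\le3L/2$. The vertices $z_v$ are distinct.

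A \emph{window} is a set $(K/2)u+\{0,\dots,K-1\}^2$, with $u\in\ZZ^2$, whose boxes $Lv+\Lambda_{4L}$ lie in $V$. It is good if all its sites are good and the union $S$ of their rings is typical. We will take $k$ at least the largest possible $|S|$, and $\eta\le\delta/2$.

We claim that in a good window the true arrangement on $S$, with the $z_v$ marked, is a chart. By Lemma~\ref{lem:basic}(ii), $S$ is strong for the weights $a_e/(1+\delta)$. Hence each partition with $|\cP|\ge2$ satisfies
\[
\val(\cP)\le-\delta\qquad\text{and}\qquad\val(\cP)\le-\delta\,a(\cP)/2 .
\]
The first bound and \eqref{eq:typical} give acceptance. If $r(M)>n^{-2}$, then \eqref{eq:typical} gives $\val(\cP(M))>-3$, so $a(\cP(M))\le6/\delta$. A ring split by $\cP(M)$ contains cut weight above $1$, and an edge lies in at most $81$ rings. Thus at most $m_1$ rings are split. The rows and columns of the window without a split ring form a connected set that misses at most $m_1^2$ sites. All their rings lie in one part of $\cP(M)$, which proves the claim. Adjacent good windows share $K^2/2>4m$ marked patches, so their charts are linked.

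Good windows form a site percolation in the index $u$, with range of dependence bounded independently of $L$. For any $\eps'>0$ we can choose $L$ so that its density exceeds $1-\eps'$ for large $n$. By \cite{lss,dp}, if $\eps'\le\eps/4$ is small enough, then with high probability a connected family of good windows covers all but a fraction $\eps/4$ of $V$. Their charts lie in one component.

Let $x\in\ZZ^2$, and let $Lv$ be a nearest point of $L\ZZ^2$. If $v$ is good and the cluster of $x$ is infinite, then this cluster meets the circuit of $S_v$. So $x$ and $z_v$ lie in a common finite strong set. For $k$ large and $\eta$ small, with probability at least $\theta(\nu)-\eps/2$ there is such a set of size at most $k$ and margin at least $2\eta$. As in Step II, these local events obey the law of large numbers, and all but $o(n)$ of the sets are accepted. Some component therefore places at least $(\theta(\nu)-3\eps/4-o(1))n$ patches. Step I completes the proof.
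\end{proof}

\section{Limits of Every Solver}\label{sec:conv}

This section proves Theorem~\ref{thm:main}(b). We reveal the relative positions of nearby patches one at a time. Lemma~\ref{lem:count} bounds the information gained at each step. These bounds add up to the whole entropy of the puzzle, so almost all of them are tight.

Fix $D\ge1$. A \emph{question} $\alpha$ consists of a patch and a nonzero offset in $\Lambda_D$, measured in the frame in which the patch is presented. Its \emph{answer} $A_\alpha$ is the patch found at that offset in the true assembly, with its relative rotation, or the word ``outside''. Given $\Sigma$, questions correspond bijectively to pairs $(x,z)$ with $x\in V$ and $z\in\Lambda_D\setminus\{0\}$. Both outputs of a solver provide guesses of answers. In a finite weighted graph, the \emph{gap} between $x$ and $y$ is $\min\{\df(S):x,y\in S\}$, which lies in $[0,1]$.

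\begin{proposition}\label{prop:conv}
Fix $R\ge D$ and any rule for guessing answers from $Y$. The expected number of questions $(x,z)$ that are answered correctly although $x$ and $x+z$ are not joined in the wired box of radius $R$ around $x$ is $o(n)$.
\end{proposition}

\begin{proof}
The proof has four steps.

\step{I} We show that
\begin{equation}\label{eq:entropy}
H(\Sigma\mid Y)\ge\big(\EE\df(V)-o(n)\big)\log n .
\end{equation}
For an assembly $\Sigma'$ and $F\subset E$, let $\ell_F(\Sigma')$ be the product of the scores that $\Sigma'$ puts on $F$. The average $f(Y)$ of $\ell_F(\Sigma')$ over all $F$ and $\Sigma'$ is a probability density with respect to $\QQ$. Hence $I(\Sigma;Y)\le\EE\log(\ell_E(\Sigma)/f(Y))$. Let $N_F$ count the assemblies that put the same set of pairs on $F$ as $\Sigma$ does. Keeping only their terms in $f(Y)$, we obtain, for any random choice of $F$,
\begin{equation}\label{eq:NF}
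H(\Sigma\mid Y)\ge\EE\Big[\log N_F-\sum_{e\in E\setminus F}\log\ell_e\Big]-2n\log2 .
\end{equation}

Fix $\eta>0$. The graph $(V,F)$ has $j\ge\comp(F)-\eta n$ components of size at most $1/\eta$, and these have at most $C_\eta$ shapes up to translation. We may permute the contents of components with the same shape. Since $j!\ge n^je^{-n}$,
\[
\log N_F\ge\log(j!/C_\eta^{\,j})\ge(\comp(F)-\eta n)\log n-O_\eta(n).
\]
Let $\cP$ maximize $\val$ on $V$. Let $F$ consist of the seams inside its parts and the cut seams with $\log_n\ell_e>a_e+\eta$. Cut seams have $a_e\le1$, so the expected number of seams of the second kind is $o(n)$. Thus $\EE\comp(F)\ge\EE|\cP|-o(n)$, while $\sum_{e\notin F}\log_n\ell_e\le a(\cP)+2\eta n$. Substituting in \eqref{eq:NF} and letting $\eta\to0$ gives \eqref{eq:entropy}.

\step{II} We apply the chain rule. Give the questions independent uniform times in $[0,1]$. Let $\cR_t^\alpha$ consist of the questions other than $\alpha$ with times at most $t$, together with their answers. Let $n^{-\xi_t(\alpha)}$ be the conditional probability, given $(Y,\cR_t^\alpha)$, of the answer to $\alpha$ that actually occurs. All the answers together determine $\Sigma$ up to four global rotations. Therefore
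\[
H(\Sigma\mid Y)\le\log4+\log n\int_0^1\EE\sum_\alpha\xi_t(\alpha)\,dt .
\]

For each question $(x',z')$ in $\cR_t^\alpha$ with $x'+z'\in V$, add to $V$ an edge of infinite weight between $x'$ and $x'+z'$. For $\alpha=(x,z)$, let $\gamma_t(\alpha)$ be the gap between $x$ and $x+z$ in this graph, or $0$ if $x+z\notin V$.

Adding an infinite edge lowers $\df(V)$ by at least the gap between its ends. Indeed, a maximizing partition after the addition has both ends in one part $S$. Refining $S$ optimally gives a partition whose value before the addition is larger by $\df(S)$. Adding the edges in the order of their times, we get $\int_0^1\EE\sum_\alpha\gamma_t(\alpha)\,dt\le\EE\df(V)$. Together with \eqref{eq:entropy}, this yields
\begin{equation}\label{eq:area}
\int_0^1\EE\sum_\alpha\big(\xi_t(\alpha)-\gamma_t(\alpha)\big)\,dt\ge-o(n).
\end{equation}

\step{III} We show that for every fixed $t$,
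\begin{equation}\label{eq:list}
\EE\sum_\alpha\big(\xi_t(\alpha)-\gamma_t(\alpha)\big)_+=o(n).
\end{equation}
Fix $\eta\in(0,1)$ and $R'\ge D$. Define $\gamma_t'(\alpha)$ like $\gamma_t(\alpha)$, but using only sets $S\subset x+\Lambda_{R'}$. Extend the times to all of $\ZZ^2$. As $R'\to\infty$, the local gap on $\ZZ^2$ decreases to the infimum over all finite sets, which is at most $\gamma_t(\alpha)$ when $x+z\in V$. The law of this decreasing sequence does not depend on $n$. So, for $R'$ large,
\begin{equation}\label{eq:local}
\EE\sum_\alpha\big(\gamma_t'(\alpha)-\gamma_t(\alpha)\big)_+\le\eta n+o(n).
\end{equation}

For $g\ge0$, consider the proposals on subsets of $\Lambda_{R'}$ that put the patch of $\alpha$, as presented, at $0$, whose pairs $J$ are confirmed by $\cR_t^\alpha$, and that satisfy $\max_Mr(M)\le n^g$. Let $\cL_g(\alpha)$ be the list of the answers to $\alpha$ that they suggest. This list is determined by $(Y,\cR_t^\alpha)$. By Lemma~\ref{lem:count}, $\EE\sum_\alpha|\cL_g(\alpha)|=O(n^{1+g})$. Thus, in expectation, only $o(n)$ lists are longer than $n^{g+\eta}$. For each question,
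\[
\PP\big(A_\alpha\in\cL_g(\alpha),\ |\cL_g(\alpha)|\le n^{g+\eta},\ \xi_t(\alpha)>g+2\eta\big)\le n^{-\eta}.
\]

Now apply Lemma~\ref{lem:typical} to all subsets of $x+\Lambda_{R'}$, in particular to a set that attains $\gamma'_t(\alpha)$, with $J$ its added edges. The partitions $\cP(M)$ cut no edge of $J$, so their values are at most $\gamma_t'(\alpha)$. Hence, apart from $o(n)$ questions in expectation, $A_\alpha\in\cL_g(\alpha)$ whenever $g\ge\gamma_t'(\alpha)+\eta$. Let $g$ run over the multiples of $\eta$ in $[0,3]$. We find that the expected number of questions with $\xi_t(\alpha)>\gamma_t'(\alpha)+4\eta$ is $o(n)$.

A question has at most $4n$ possible answers, so $\PP(\xi_t(\alpha)>1+u)\le4n^{-u}$. This uniform integrability, \eqref{eq:local} and the limit $\eta\to0$ give \eqref{eq:list}.

\step{IV} By \eqref{eq:area}, \eqref{eq:list} and dominated convergence,
\[
\int_0^1\EE\sum_\alpha|\xi_t(\alpha)-\gamma_t(\alpha)|\,dt=o(n).
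\]
The probability that a guess is correct while $\xi_t(\alpha)>\eta$ is at most $n^{-\eta}$. Hence, for fixed $t_0>0$, the expected number of correct guesses with $\gamma_t(\alpha)>2\eta$, averaged over $t\in[0,t_0]$, is $o(n)$.

For $t\le t_0$, with probability $1-O(t_0)$ no added edge touches $x+\Lambda_R$. In that case Lemma~\ref{lem:basic}(iii) shows that $\gamma_t(\alpha)$ is at least the gap between $x$ and $x+z$ in the wired box around $x$, provided $x+z\in V$. Letting $t_0\to0$, we see that in expectation $o(n)$ correct guesses have wired gap above $2\eta$. The law of the wired gap does not depend on $n$, and its mass on $(0,2\eta]$ vanishes as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Proposition~\ref{prop:conv} with $D=1$ and the law of large numbers bound $\Nb$, up to $o(1)$, by the probability that $0$ and $(1,0)$ are joined in the wired box of radius $R$. Let $R\to\infty$.

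For $\Dir$, fix $R<D$. Call $x$ \emph{sealed} if it is not joined to $\partial$ in the wired box of radius $R$ around $x$. By Lemma~\ref{lem:basic}(iii), a sealed $x$ is not joined, in the wired box of radius $D$ around it, to any vertex at distance more than $R$. Let $G$ be the set of patches placed correctly under the best global motion. Any two patches of $G$ have the correct relative position. By Proposition~\ref{prop:conv} with radius $D$, only $o(n)$ sealed points of $G$ have another point of $G$ at a distance in $(R,D]$. A $D\times D$ square contains at most $(2R+1)^2$ of the other sealed points of $G$. So, with high probability,
\[
\Dir\le\PP(0\text{ is not sealed})+(2R+1)^2/D^2+o(1).
\]
Let $D\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Sharpness of the Phase Transition}\label{sec:sharp}

This section concerns only the weighted lattice. Strong sets can be arbitrarily large, so a wired boundary might influence distant vertices. We control this influence in \S\ref{sec:boundary}, construct rings in \S\ref{sec:rings} and prove Theorem~\ref{thm:sharp} in \S\ref{sec:meet}.

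We say that independent weights \emph{have long sets} if
\[
\limsup_{R\to\infty}\PP\big(\Lambda_R\text{ contains a strong set of diameter at least }R/\log^2R\big)>0 .
\]
Both this property and having rings persist when the weights increase.

\subsection{Removing the Wired Boundary}\label{sec:boundary}

\begin{lemma}\label{lem:boundary}
Let $\delta>0$, and let $R$ be large in terms of $\delta$. Suppose that, for some weights $a_e$, a vertex of $\Lambda_{R/2}$ is joined to $\partial$ in the wired box of radius $R$. Then $\Lambda_R$ contains a set of diameter at least $R/\log^2R$ that is strong for the weights $(1+\delta)a_e$. In particular, if $\bar\theta(\nu)>0$, then the weights $(1+\delta)a_e$ have long sets.
\end{lemma}

\begin{proof}
Let $W$ be a weakly strong set that contains $\partial$ and meets $\Lambda_{R/2}$. Call the maximal strong subsets of $\Lambda_R$ for the weights $(1+\delta)a_e$ \emph{blocks}. Suppose that all blocks have diameter less than $w=\lceil R/\log^2R\rceil$. Let $h_i$ be the number of blocks that meet $W\cap\Lambda_{R/2+iw}$, so $h_0\ge1$.

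Let $(i+1)w\le R/2$. Partition $W$ into its intersections with these $h_i$ blocks and one further part, which contains $\partial$. Since $W$ is weakly strong, the cut has $a$-weight at least $h_i$. Every cut edge has both ends in $W\cap\Lambda_{R/2+(i+1)w}$ and joins two different blocks. Lemma~\ref{lem:basic}(iv) gives $(1+\delta)h_i\le h_{i+1}$. Hence $(1+\delta)^{\lfloor R/2w\rfloor}\le(2R+1)^2$, which fails for large $R$.
\end{proof}

\subsection{From Long Sets to Rings}\label{sec:rings}

We use two known theorems. The first concerns an event $\cA$ in a finite product of probability spaces. Let $I_e$ be the probability that the coordinates other than $e$ do not determine whether $\cA$ occurs. For an absolute constant $c>0$,
\begin{equation}\label{eq:kkl}
\sum_eI_e\ge c\,\PP(\cA)(1-\PP(\cA))\log\frac1{2\max_eI_e};
\end{equation}
see \cite{bkkkl,gjn}. For the second, let $\cC(i,j)$ be the event that an open path crosses $[-i,i]\times[-j,j]$ from left to right. K\"ohler-Schindler and Tassion \cite{kst} proved that there is an increasing homeomorphism $\chi$ of $[0,1]$ such that
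\begin{equation}\label{eq:rsw}
\PP(\cC(6j,j))\ge\chi\big(\PP(\cC(j,6j))\big)
\end{equation}
for all $j$ and every positively associated bond percolation that is invariant under the symmetries of $\ZZ^2$. Combining crossing estimates with influence bounds follows \cite{bdc}, and the use of translations to make influences small is in the spirit of \cite{drt}.

\begin{lemma}\label{lem:boost}
Let $0\le c_0\le\dots\le c_T\le\infty$, and let $B$ be uniform on $\{0,\dots,T-1\}$. If weights distributed as $c_B$ have long sets, then weights distributed as $c_{B+1}$ have rings.
\end{lemma}

\begin{proof}
Under $\PP_s$, give each edge an independent index $B+\zeta$, where $\zeta$ is Bernoulli$(s)$, and the corresponding weight $c_{B+\zeta}$.

\step{I} We prove a sharp threshold statement. There is $b=b(T)>0$ such that, for all large integers $u$, all increasing events $\cA$ that depend on finitely many edges, and $s_0\in\{1/4,1/2\}$,
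\begin{equation}\label{eq:threshold}
\PP_{s_0}(\cA)\ge u^{-b}\quad\Longrightarrow\quad
\PP_{s_0+1/4}\Big(\bigcup_{v\in\Lambda_{u^2}}(\cA+v)\Big)\ge1-u^{-b}.
\end{equation}
Let $\cA_i=\bigcup_{v\in\Lambda_{iu}}(\cA+v)$. These events increase with $i$. So there is $1\le i<u$ for which $d(s)=\PP_s(\cA_{i+1}\setminus\cA_{i-1})$ has integral at most $2/(u-1)$ over $[0,1]$. Let $I_e$ be the influences on $\cA_i$ under $\PP_s$, and let $I$ be their sum. Telescoping over the values of $B$ gives $\frac{d}{ds}\PP_s(\cA_i)=I/T$.

For $s\in[1/4,3/4]$, every index has probability at least $1/(4T)$. For $v\in\Lambda_u$, the event $\cA_i+v$ lies between $\cA_{i-1}$ and $\cA_{i+1}$. It follows that $|I_e-I_{e-v}|\le4Td(s)$. Averaging over $v$ gives
\[
\max_eI_e\le I/u^2+4Td(s).
\]
Outside a set of $s$ of measure $O(u^{-1/2})$, we have $d(s)\le u^{-1/2}$. For such $s$, either $I\ge u$ or $\max_eI_e=O(u^{-1/2})$. In both cases, using \eqref{eq:kkl} in the second, $I\ge c'\PP_s(\cA_i)(1-\PP_s(\cA_i))\log u$. The log-odds of $\cA_i$ therefore increase by at least $2b\log u$ over $[s_0,s_0+1/4]$, for some $b(T)>0$. This proves \eqref{eq:threshold}.

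\step{II} We build a ring. Let $R\to\infty$ along a sequence on which long sets have probability bounded below, and put $j=\lfloor R/(11\log^2R)\rfloor$ and $u=\lfloor\sqrt j\rfloor$. Declare an edge open if its ends lie in a strong set of diameter at most $2R$. This percolation has the lattice symmetries. It is an increasing local function of independent weights, so it is positively associated.

A long set contains an open path that starts in $x+\Lambda_j$ and leaves $x+\Lambda_{5j}$, for one of $O(\log^4R)$ points $x\in j\ZZ^2$. This path crosses one of four rectangles of size $4j\times10j$ in the short direction. Hence $\PP_{1/4}(\cC(2j,5j))\ge c/\log^4R$. We now apply \eqref{eq:threshold}, then \eqref{eq:rsw}, and then \eqref{eq:threshold} again, to obtain
\[
\PP_{1/2}(\cC(j,6j))\to1,\qquad\PP_{1/2}(\cC(6j,j))\to1,\qquad\PP_{3/4}(\cC(5j,2j))\ge1-u^{-b}.
\]
There are $O(\log^4R)$ horizontal and vertical $10j\times4j$ rectangles centered in $j\ZZ^2\cap\Lambda_{2R}$. Under $\PP_1$, with probability tending to $1$, all are crossed in the long direction. These crossings contain an open circuit in $\Lambda_{3R/2}\setminus\Lambda_R$ that surrounds $\Lambda_R$. By Lemma~\ref{lem:basic}(ii), the union of the strong sets that open its edges is an $R$-ring.
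\end{proof}

\begin{proposition}\label{prop:rings}
\begin{enumerate}
\item[(i)] A law whose weights have rings is supercritical.
\item[(ii)] If $\nu$ is supercritical, then the weights $a_e/(1+\delta)$ have rings for some $\delta\in(0,1]$.
\item[(iii)] If $\bar\theta(\nu)>0$, then $\nu$ is a limit of supercritical laws.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The existence of an $L$-ring is an open condition on finitely many weights. Its probability is therefore lower semicontinuous in the law. For a suitable $L$, it is as close to $1$ as we wish throughout a neighborhood of the law. The sites $v$ with a ring around $Lv$ have bounded range of dependence, so they percolate by \cite{lss}. Adjacent rings intersect, so there is an infinite cluster.

For the other parts, write $a=\varphi(U)$, where $\varphi$ is the quantile function of $\nu$ and $U$ is uniform on $(0,1)$. Extend $\varphi$ by $0$ on $(-\infty,0]$ and by $\infty$ on $[1,\infty)$, and let $B=\lfloor TU\rfloor$.

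(ii) Take $c_i=\varphi((i-1)/T)/(1+\delta)$. The law of $c_B/(1+\delta)$ tends to $\nu$ as $T\to\infty$ and $\delta\to0$, so eventually it has $\bar\theta\ge\theta>0$. By Lemmas~\ref{lem:boundary} and~\ref{lem:boost}, the weights $c_{B+1}\le a/(1+\delta)$ have rings.

(iii) Take $c_i=(1+\delta)\varphi((i+1)/T)$. Then $c_B\ge(1+\delta)a$ has long sets. So the law of $c_{B+1}$ is supercritical, and it tends to $\nu$.
\end{proof}

\subsection{Equality of the Two Bounds}\label{sec:meet}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Proposition~\ref{prop:rings}(iii), subcritical laws have $\bar\theta=0$. A critical law is a limit of laws with $\theta>0$, and hence of supercritical laws. The critical set is thus the boundary of the open set of supercritical laws, which is closed and nowhere dense.

Let $\nu$ be tie-free. If a finite subset of $\ZZ^2$ is weakly strong but not strong, then it has a maximizing partition whose cut weight is a positive integer. By Lemma~\ref{lem:basic}(i), all cut edges have weight at most $1$. This has probability zero. So, almost surely, every finite weakly strong subset of $\ZZ^2$ is strong.

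If $\nu$ is subcritical, then almost surely $0$ is not joined to $\partial$ for large $R$. A weakly strong set containing $0$ and $(1,0)$ then avoids $\partial$ and is strong. Hence $\bar\psi=\psi$.

If $\nu$ is supercritical, then almost surely there are $L$-rings around $0$ for arbitrarily large $L$. Let $S$ be such a ring, with circuit $\Gamma$. Let $W\ni0$ be weakly strong in the wired box of radius $4L$. If $W$ misses $\Gamma$, then it lies inside $\Gamma$ and is strong.

Otherwise $W\cup S$ is weakly strong, and we claim that so is $W'=S\cup(W\cap\operatorname{int}\Gamma)$. Let $\cP$ partition $W'$, with $j$ parts meeting $S$. The cut edges inside $S$ weigh at least $j-1$. Merge these $j$ parts and add $W\setminus W'$ to them. This partition of $W\cup S$ cuts weight at least $|\cP|-j$. Each of its cut edges has an end in $\operatorname{int}\Gamma\setminus S$, so by planarity both ends lie in $W'$. Thus $a(\cP)\ge|\cP|-1$, as claimed.

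In both cases, the vertices of $W$ inside $\Gamma$ belong to the cluster of $0$. If $\partial\in W$, this cluster also contains $S$. Since $L$ is arbitrarily large, $\bar\psi=\psi$ and $\bar\theta=\theta$.
\end{proof}

\section{Exact Thresholds}\label{sec:exact}

Planar duality exchanges a seam of strength $a$ with a seam of strength $1-a$. The next lemma shows that a self-dual law can be neither far below nor above the transition.

\begin{lemma}\label{lem:dual}
Let $w_e$ be independent and identically distributed real weights such that $1-w_e$ has the same law as $w_e$. Then the positive parts $w_e^+$ do not have rings, but $(1+\delta)w_e^+$ have long sets for every $\delta>0$.
\end{lemma}

\begin{proof}
In the wired box of radius $R$, let the edge set $F$ maximize $\comp(F)+\sum_{e\in F}w_e$. Each component of $F$ is weakly strong for $w^+$, since otherwise deleting the edges of a cut would improve $F$. Also, $F$ contains all positive edges inside any strong set, since otherwise adding them would improve $F$.

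The planar dual of the wired box is a square grid with $(2R+2)^2$ vertices. Give the dual of $e$ the weight $1-w_e$, and let $F^*$ consist of the duals of the edges outside $F$. By Euler's formula, $\comp(F^*)-\comp(F)-|F|$ does not depend on $F$. Hence $F^*$ is a maximizer for the dual weights, and it has the same two properties.

Either $F$ connects $\Lambda_{R/2}$ to $\partial$, or $F^*$ contains a circuit around $\Lambda_{R/2}$. In the first case, Lemma~\ref{lem:boundary} applies. In the second case, the component of the circuit has diameter at least $R$, lies in a translate of $\Lambda_{R+1}$, and is strong for the weights $(1+\delta)(1-w_e)^+$. One case has probability at least $1/2$, so the weights $(1+\delta)w_e^+$ have long sets.

Suppose that the weights $w_e^+$ have rings. For a suitable $L$, with positive probability there are $L$-rings around $(iL,0)$ and dual $L$-rings around $(\frac12,iL+\frac12)$ for all $|i|\le6$. Take $R=20L$. The union of the first family is strong, so its positive edges connect it and belong to $F$. They contain a path from $\{x_1<-6L\}$ to $\{x_1>6L\}$ within the strip $|x_2|\le4L$. The second family gives a vertical path in $F^*$ in the same way. These paths must cross, which is impossible.
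\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) The support of $\nu$ is a compact interval, so its quantile function $\varphi$ is uniformly continuous on $[0,1]$. Here we extend it by the constant $\varphi(1)$ to the right. Write $a=\varphi(U)$ and $B=\lfloor TU\rfloor$. The weights $w=a-\mu+1/2$ satisfy the assumption of Lemma~\ref{lem:dual}.

If $\mu>1/2$, take $c_i=(1+\delta)\big(\varphi((i+1)/T)-\mu+1/2\big)^+$. Then $c_B\ge(1+\delta)w^+$ has long sets, so $c_{B+1}$ has rings. For small $\delta$ and large $T$ we have $c_{B+1}\le a$. Thus $\nu$ is supercritical by Proposition~\ref{prop:rings}(i).

If $\mu<1/2$ and $\bar\theta(\nu)>0$, take $c_i=(1+\delta)\varphi((i+1)/T)$. By Lemmas~\ref{lem:boundary} and~\ref{lem:boost}, $c_{B+1}$ has rings. For small $\delta$ and large $T$ we have $c_{B+1}\le w$, which contradicts Lemma~\ref{lem:dual}.

(b) The positive edges form Bernoulli bond percolation with parameter $p$. For $p\le1/2$ it has no infinite component, and for $p>1/2$ it contains a circuit around $\Lambda_L$ in $\Lambda_{3L/2}\setminus\Lambda_L$ with probability tending to $1$ \cite{grimmett}. In the first case, $\bar\theta=0$ by Lemma~\ref{lem:basic}(i). In the second, the circuit is a ring, because a partition of a cycle into $j\ge2$ parts cuts at least $j$ of its edges.

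(c) Choose $T>2/(p'-p)$ and $c_i\in\{0,\beta'\}$, nondecreasing in $i$, with $p\le\PP(c_B=\beta')\le p+1/T$. By Lemmas~\ref{lem:boundary} and~\ref{lem:boost}, $c_{B+1}$ has rings. Its law is stochastically dominated by $\nu_{p',\beta'}$, so Proposition~\ref{prop:rings}(i) applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

For independent seams with a known score, and away from critical laws and ties, one rule decides what can be solved. A group of patches can be put together when every way of breaking it into $j\ge2$ fragments destroys more than $(j-1)\log n$ of log-likelihood. No solver recovers a positive fraction of seams beyond these groups. A positive fraction of the patches can be placed exactly when the groups percolate, and this may happen even if no single seam and no 4-loop is strong.

Several questions remain. The degree of our polynomial running time depends on $\nu$ and $\eps$, and the algorithm is not meant for practical use. For critical laws and for laws with ties we prove only the bounds of Theorem~\ref{thm:main}. With ties, we expect the exact accuracy to depend on more than $\nu$. In natural images weak seams gather in regions, so an extension to dependent strengths would be valuable. Finally, the arguments for neighbor accuracy in \S\ref{sec:alg} and \S\ref{sec:conv} do not use planarity, but the placement algorithm and the sharpness proof do. Puzzles made of cubes will need a replacement for rings.

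\end{document}
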